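# Identifying Interventional State Space Models from Any Non-Constant Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional state space models (iSSMs) describe a neural circuit by latent dynamics in which stimulation cuts the targeted latents off from their parents. Existing identifiability theorems for iSSMs need an injective mixing function and observation noise that is known and complete. Observations with finitely many values, such as binary spikes, never meet these conditions. Here we remove all of them. We consider trains of fixed pulses, at least one of which targets some but not all latents. For almost every stable dynamics matrix, and for **every** emission that depends on the state at all, trial averages of one statistic determine the latent dimension, the dynamics, and the unknown targets. The only ambiguity is a linear change of coordinates within blocks that no pulse separates, together with relabeling. Thus one binary neuron and $\lceil\log_2D\rceil$ pulse types can identify the dynamics of $D$ latents up to permutation and scaling. When every latent is targeted, the emission and the process noise, which may be non-Gaussian, are identified too. For Gaussian noise we characterize exactly when this holds, and we estimate the dynamics from $K$ trials with error $K^{-1/2+o(1)}$ without any smoothness of the emission.

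## 1. Introduction

Perturbation experiments can separate circuit mechanisms that look alike at rest. Nejatbakhsh & Wang (2025) formalized this idea with the iSSM. Their Theorem 3.4 identifies linear latent dynamics up to blocks of intervened and unintervened latents. The proof first removes a known, boundedly complete observation noise, and then inverts a piecewise linear, injective mixing function. Tolle et al. (2026) allow smooth injective mixing and nonlinear dynamics, but keep the denoising step.

Both arguments require the law of one observation to determine the law of the latent state. Recordings often violate this requirement. Neurons saturate, tuning curves are not monotone, the noise law is unknown, and few cells may be recorded. For observations with finitely many values the requirement is impossible, since finitely many probabilities cannot determine an arbitrary distribution on $\mathbb R^D$.

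We show that the emission need not be inverted. After a pulse train, the mean of any recorded statistic relaxes through a series of exponentials whose coefficients are moments of the latent state. A hard intervention couples moments of degree $k$ to moments of degree $k-1$. Whatever moments the recording happens to see, repeated pulses therefore expose the latent mean, and the mean reveals the dynamics.

## 2. Related Work

**State space models** Realization theory recovers a system from its responses to input sequences (Ho & Kalman, 1966; Petreczky et al., 2013). We borrow its device of comparing two models through the shifts of their responses, and apply it to the infinite-dimensional space of moments. It is well known that linear dynamics have polynomial eigenfunctions whose eigenvalues are products of those of the dynamics matrix (Metafune et al., 2002; Mezić, 2020). Unknown output nonlinearities are also studied in Wiener systems, where inputs are additive (see Schoukens & Tiels, 2017).

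**Model identification in static data** Interventions identify causal variables under injective nonlinear mixing (Buchholz et al., 2023; von Kügelgen et al., 2023). Designs of logarithmic size come from separating systems (Hyttinen et al., 2013). Lee et al. (2026) give finite-sample guarantees with logarithmically many environments under linear mixing.

**Model identification in dynamic data** The closest results are those of Nejatbakhsh & Wang (2025), who build on Balsells-Rodas et al. (2024), and of Tolle et al. (2026).

| | Nejatbakhsh & Wang | Tolle et al. | This paper |
|---|---|---|---|
| Mixing | injective, piecewise linear | injective, $C^1$ | arbitrary |
| Observation noise | known, complete | known, complete | unknown; need only retain some dependence on the state |
| Process noise | Gaussian | Gaussian | Gaussian plus an unknown term |
| Dynamics | linear, faithful | nonlinear | linear, stable, outside a null set |
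| Data used for the dynamics | joint laws | joint laws | means of one statistic |
| Estimation rate | none | none | $K^{-1/2+o(1)}$ (Gaussian case) |

Other work relaxes the observation model in part. Hu & Shum (2012) allow unknown kernels under injectivity conditions on integral operators. Gassiat et al. (2020) allow unknown additive noise. Chen et al. (2024) allow non-invertible mixing when the latents can be recovered from a window of observations. Mussabayeva et al. (2026) use mean responses to unknown local interventions, with a known linear readout. The new ingredient here is Lemma A.3, which classifies the spaces of moments that are closed under rest and stimulation.

## 3. Methods

### 3.1. Interventional State Space Models

**Notation** The latents $x_t\in\mathbb R^D$ and observations $y_t\in\mathbb R^N$ follow

$$x_{t+1}=1\{Bu_t=0\}\otimes Ax_t+Bu_t+\epsilon_t,\qquad y_t\sim F(\cdot\mid x_t). \tag{1}$$

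Here $\otimes$ is the entrywise product, the $\epsilon_t$ are i.i.d., and the observations are conditionally independent given the latents. The emission $F$ is any Markov kernel. The original iSSM has Gaussian $\epsilon_t$ and $F(\cdot\mid x)=P(\cdot\mid f_\theta(x))$.

At each step the experimenter either rests ($a=0$, input $u^0=0$) or applies one of $m$ fixed pulses $u^1,\dots,u^m$. Write

$$b_a=Bu^a,\qquad P_a=\operatorname{diag}(1\{b_a=0\}),\qquad A_a=P_aA.$$

The *targets* of pulse $a$ are the support of $b_a$, and they are unknown. A *block* is a maximal set of latents targeted by exactly the same pulses.

A *schedule* is a finite word $w=a_1\cdots a_n$ over $\{0,\dots,m\}$, and $0^n$ denotes $n$ steps of rest. Put $A_w=A_{a_n}\cdots A_{a_1}$. Define $\mu_\varnothing=0$ and $\mu_{wa}=A_a\mu_w+b_a$, so that $\mu_{wv}=A_v\mu_w+\mu_v$.

**Assumption 3.1** (Stable noisy dynamics)**.** The spectral radius of $A$ is less than one. The noise is the sum of a $\mathcal N(0,Q)$ variable, with $Q\succ0$, and an independent centered variable, possibly zero. The latter has a moment generating function that is finite near zero and a characteristic function without zeros.

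The resting system then has a centered stationary law $\pi$. Let $x_w,y_w$ be the state and observation after running $w$ from $x_0\sim\pi$. Note that $\mathbb E x_w=\mu_w$. For a bounded measurable statistic $\varphi$, define its *tuning function* and its *responses* by

$$g(x)=\int\varphi(y)\,F(dy\mid x),\qquad R(w)=\mathbb E\,\varphi(y_w)=\mathbb E\,g(x_w).$$

If $\varphi$ indicates a spike of one neuron, then $R$ is that neuron's peristimulus time histogram.

### 3.2. Inference

For estimation we take Gaussian noise, known $D$, and $0\le\varphi\le1$. Divide $K$ independent trials equally among the schedules

$$\mathcal W_K=\{w0^nv:\ |w|,|v|\le\log\log K,\ 0\le n\le\log K\},$$

and let $\bar R(w)$ be the empirical responses. Let $\Theta$ be a compact set of parameters $\theta=(A,Q,b_1,\dots,b_m)$ satisfying Assumption 3.1, on which the nonzero entries of the $b_a$ are bounded away from zero. Choose $\theta_K\in\Theta$ and a measurable $g_K:\mathbb R^D\to[0,1]$ that minimize

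$$\max_{w\in\mathcal W_K}\big|R_{\theta,g}(w)-\bar R(w)\big|$$

to within $1/K$. No regularization of $g_K$ is needed. We measure the error by

$$\operatorname{err}_K=\inf_M\Big(\|M^{-1}A_KM-A\|+\sum_a\|M^{-1}b_{a,K}-b_a\|\Big),$$

where the subscript $K$ marks fitted quantities and $M$ ranges over real invertible matrices with $P_{a,K}M=MP_a$ for all $a$. The error is infinite if there is no such matrix.

### 3.3. Theoretical results: Identifiability under arbitrary emissions

The argument has three main stages. We (1) extract moments of the latent state from the relaxation of the responses, (2) show that any of these moments generates all moments of lower degree, and (3) match the moments of two models degree by degree.

We begin with the only condition on the emission.

**Assumption 3.2** (Non-constant readout)**.** The tuning function $g$ of $\varphi$ is not almost everywhere constant.

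Such a statistic exists unless $y_t$ is independent of $x_t$, so this condition cannot be weakened.

Next we ask the dynamics to connect all features of a given degree. Let $\mathcal H_k$ be the space of complex homogeneous polynomials of degree $k$ in $x$.

**Assumption 3.3** (Irreducibility)**.** We have $D\ge2$, and $A$ is invertible. For each $k\ge1$, no subspace of $\mathcal H_k$ other than $0$ and $\mathcal H_k$ is invariant under all the maps $H\mapsto H\circ A_a$, $a=0,\dots,m$.

This condition does not involve the emission or the noise. To give checkable versions, let $\lambda_j$ be the eigenvalues of $A$. When they are simple, let $\ell_j$ and $r_j$ be left (row) and right eigenvectors with $\ell_jr_j=1$. Call a model *generic* if $D\ge2$ and the following hold:

- The $\lambda_j$ are nonzero and multiplicatively independent, meaning $\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}\ne1$ for all nonzero $\alpha\in\mathbb Z^D$.
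- Some schedule $w$ has $\ell_iA_wr_j\neq0$ for all $i,j$.

**Proposition 3.4** (Irreducibility is typical)**.**

*(a) Generic models satisfy Assumption 3.3. If some pulse targets a nonempty proper subset of the latents, then the model is generic for Lebesgue-almost every $A$.*

*(b) Assumption 3.3 also holds if $D\ge2$, $A$ is invertible, no ratio $\lambda_i/\lambda_j$ with $i\ne j$ is a root of unity, and some pulse targets a single latent at which every $\ell_j$ and $r_j$ is nonzero.*

Part (b) allows resonances such as $\lambda_2=\lambda_1^2$. The proof is in Appendix B.

Finally, call $d\neq0$ a *hidden direction* if $F(\cdot\mid x)$ agrees almost everywhere with a kernel that is constant along lines parallel to $d$, and $Ad$ is supported on latents that no pulse targets. The emissions of the two earlier theorems have no hidden direction.

**Theorem 3.5** (Block identifiability from any readout)**.** *Let an iSSM satisfy Assumptions 3.1 to 3.3. Let a second iSSM, marked by hats, satisfy Assumption 3.1 and have $\hat R(w)=R(w)$ for all schedules. Suppose either that the second model satisfies Assumption 3.3, or that the first is generic and $\hat D\le D$.*

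*(i) Then $\hat D=D$, and there is a unique real invertible $M$ with*

$$\hat A=MAM^{-1},\qquad \hat b_a=Mb_a,\qquad \hat P_a=MP_aM^{-1}\quad\text{for all }a. \tag{2}$$

*Moreover $M=\Pi\Lambda$, where $\Pi$ is a permutation matrix and $\Lambda$ is block diagonal with respect to the blocks.*

*(ii) Suppose also that every latent is targeted by some pulse. Then $\hat\epsilon_t$ has the law of $M\epsilon_t$, and $\hat g(Mx)=g(x)$ almost everywhere. If the laws of $y_w$ agree for all $w$, then*

$$\hat\epsilon_t\overset{d}{=}M\epsilon_t,\qquad \hat F(\cdot\mid Mx)=F(\cdot\mid x)\ \text{ for almost every }x. \tag{3}$$

*(iii) For arbitrary targets, suppose both noises are Gaussian and the joint laws of the observations agree under all schedules. If the first model has no hidden direction, then (3) holds. If it has one, some model with the same $A,B,F$ and a different $Q$ has the same joint laws.*

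The proof is in Appendix A. For a generic true model, the competitor need not be generic, irreducible, or even invertible. Equations (2) and (3) also give generalization: the two models predict the same law for any new intervention that clamps a union of blocks, to $b$ and $Mb$ respectively.

More diverse pulses shrink the blocks.

**Assumption 3.6** (Unordered pairs condition; Hyttinen et al., 2013)**.** For any two latents, some pulse targets exactly one of them.

**Corollary 3.7** (Identifiability under diverse interventions)**.** *Under the hypotheses of Theorem 3.5 and Assumption 3.6, $M$ is a scaled permutation. If (3) holds, the two models give the same law of observations for every input sequence with values in the span of the pulses.*

*Proof.* All blocks are singletons. For $u$ in the span, $\hat Bu=MBu$, and a scaled permutation carries the support of $Bu$ to that of $\hat Bu$. Hence $Mx_t$ follows the second model. ∎

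Although the emission is an unrestricted nuisance parameter, the dynamics can be estimated with the parametric exponent.

**Theorem 3.8** (Nearly parametric rate)**.** *Let the true model be generic, have Gaussian noise and parameters in $\Theta$, and satisfy Assumption 3.2. Almost surely, $K^{1/2-\eta}\operatorname{err}_K\to0$ for every $\eta>0$. In particular, the targets are eventually recovered exactly, up to relabeling.*

The proof is in Appendix C.

*Remark* 3.9 (one input sequence suffices). Take an input sequence that lists every schedule infinitely often, each time after a rest whose length, divided by the time already elapsed, tends to infinity. The state grows at most exponentially and contracts exponentially at rest. Its law at the end of the rests therefore tends to $\pi$, whatever the initial law. The Gaussian noise makes all later means bounded continuous functions of that state. So the means $\mathbb E\varphi(y_t)$ under this one sequence determine $R$.

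## 4. Results

### 4.1. Identifying rotational dynamics from one binary neuron

Let $D=2$ and $Q=I$. Let $A$ be a rotation by an angle $\vartheta$, scaled by a factor in $(0,1)$, where $\vartheta$ is an irrational fraction of a full turn. Let $y_t=1\{\|x_t\|>1\}$. At rest, $\|x_t\|$ is a Markov chain whose law does not involve $\vartheta$, so the recording says nothing about the rotation.

Now allow one fixed pulse on the first latent. The eigenvectors are $(1,\pm i)$, and the model is generic. By Theorem 3.5, the firing probabilities determine $A$ up to relabeling and rescaling of the coordinates. The analyst need not know that the neuron thresholds a norm.

### 4.2. The number of pulses

Distinct binary codes for the latents give $\lceil\log_2D\rceil$ target sets satisfying Assumption 3.6. With $\lceil\log_2(D+1)\rceil$ sets, every latent can also be targeted.

Fewer than $\lceil\log_2D\rceil$ pulses leave two latents in one block. Any block diagonal $M$ near the identity preserves the supports of the $b_a$, and so defines an equivalent iSSM through (2) and (3). Thus, for generic dynamics, one binary neuron identifies $A$ with the same number of pulse types that a noiseless injective recording needs.

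### 4.3. The role of irreducibility

Some connectivity is necessary. If $A$ is upper triangular and $F$ depends only on the last latent, the other rows of $A$ do not affect the data.

Irreducibility in degree one is also insufficient. Take

$$A=\begin{pmatrix}0&\alpha\\ \beta&0\end{pmatrix},\qquad 0<|\alpha\beta|<1,\qquad Q=I,\qquad y_t=(x_{t,1}^2,x_{t,2}^2),$$

with a pulse on the first latent. No line in $\mathcal H_1$ is invariant. Yet $y_t$ is a Markov chain whose law depends on $\alpha,\beta$ only through their absolute values. Changing the sign of $\alpha$ exchanges real and imaginary eigenvalues without changing the data. Here Assumption 3.3 fails for the span of $x_1^2$ and $x_2^2$.

## 5. Discussion

**Summary** For almost all stable linear dynamics, the identifiability of iSSMs needs no injectivity, regularity, completeness, or knowledge of the observation noise. Mean responses of any informative statistic identify the dynamics, and they do so at a nearly parametric rate.

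**Limitations** First, we assume stability and exclude a null set of matrices, and we do not treat the nonlinear dynamics of Tolle et al. (2026). In those cases the earlier theorems, with their stronger conditions on the emission, remain the available guarantees. Second, pulse amplitudes may be fixed but their timing must vary. Third, Theorem 3.8 is asymptotic for each fixed model. Its constants may be large when modes decay quickly or are weakly coupled, and we do not claim that the estimator is computationally efficient. Finally, a lossy recording identifies the model but does not reveal the latent trajectory of an individual trial.

## References

Balsells-Rodas, C., Wang, Y., and Li, Y. On the identifiability of switching dynamical systems. ICML, 2024.

Buchholz, S., et al. Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS, 2023.

Chen, G., et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. ICML, 2024.

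Gassiat, E., Le Corff, S., and Lehéricy, L. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. JMLR, 2020.

Ho, B. L. and Kalman, R. E. Effective construction of linear state-variable models from input/output functions. Regelungstechnik, 1966.

Hu, Y. and Shum, M. Nonparametric identification of dynamic models with unobserved state variables. J. Econometrics, 2012.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. Experiment selection for causal discovery. JMLR, 2013.

Lee, I., Jin, T., and Aragam, B. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

Metafune, G., Pallara, D., and Priola, E. Spectrum of Ornstein–Uhlenbeck operators in $L^p$ spaces with respect to invariant measures. J. Funct. Anal., 2002.

Mezić, I. Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry. J. Nonlinear Sci., 2020.

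Mussabayeva, A., Sun, J., Aimoldin, A., Oullier, O., and Zhang, K. Identifying neural source dynamics from unknown local interventions. arXiv:2609.35379, 2026.

Nejatbakhsh, A. and Wang, Y. Identifying neural dynamics using interventional state space models. ICML, 2025.

Petreczky, M., Bako, L., and van Schuppen, J. H. Realization theory of discrete-time linear switched systems. Automatica, 2013.

Rudin, W. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

Schoukens, M. and Tiels, K. Identification of block-oriented nonlinear systems starting from linear approximations: A survey. Automatica, 2017.

Tolle, H. M., Balsells-Rodas, C., Wang, Y., Mediano, P. A. M., and Nejatbakhsh, A. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.

von Kügelgen, J., et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.

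## A. Proof of Theorem 3.5

Let $\mathcal P$ be the space of complex polynomials in $x$, and $\mathcal P_k$ the subspace of degree at most $k$. Define

$$T_wf(x)=\mathbb E[f(x_w)\mid x_0=x],\qquad T=T_0,\qquad \langle f\rangle(w)=\mathbb Ef(x_w).$$

Then $T_{wv}=T_wT_v$ and $\langle T_vf\rangle(w)=\langle f\rangle(wv)$. Write $\langle\cdot\rangle^\wedge$ for the same map in the second model. Since the noise is centered, every $H\in\mathcal H_k$ satisfies

$$T_wH=H\circ A_w+(\partial_{\mu_w}H)\circ A_w+(\text{terms of degree}\le k-2), \tag{4}$$

where $\partial_\mu$ is the directional derivative.

**Step 1: Extracting moments from responses.** This step uses only Assumption 3.1. Put $Sf(x)=\mathbb Ef(x+\zeta)$ with $\zeta\sim\pi$. Stationarity gives

$$ST^nf=(Sf)\circ A^n. \tag{5}$$

The map $S$ preserves leading forms, so it is invertible on each $\mathcal P_k$. It is the identity on $\mathcal P_1$.

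The map $S$ is also injective on $L^\infty$. Indeed, $\pi$ has a density whose Fourier transform is an absolutely convergent product of nonzero factors. Wiener's Tauberian theorem states that the translates of an $L^1$ function with nowhere vanishing Fourier transform span a dense subspace of $L^1$ (Rudin, 1991, Chapter 9). Injectivity follows by duality.

For bounded $g$, the function $G=Sg$ is a Gaussian convolution of a bounded function. It is therefore bounded and real analytic. Let $G_k\in\mathcal H_k$ be its Taylor terms at zero. Fix $\rho<1$ larger than the spectral radius of $A$. The eigenvalues of $H\mapsto H\circ A$ on $\mathcal H_k$ are the products of $k$ eigenvalues of $A$, and have modulus at most $\rho^k$.

For $\omega\ne0$, let $G^\omega$ be the sum over $k$ of the components of $G_k$ in the generalized $\omega$-eigenspaces of this map. The sum is finite. Define the polynomial $p_\omega=S^{-1}G^\omega$.

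**Lemma A.1.** *(a) For $n\ge1$ and $G_{\le k}=G_0+\dots+G_k$,*

$$\big|T^ng(x)-S^{-1}(G_{\le k}\circ A^n)(x)\big|\le C\|A^n\|^{k+1}(1+\|x\|)^{k+1}. \tag{6}$$

*The constant depends only on $k$, $D$, and bounds on $\|g\|_\infty$, $\|Q^{-1}\|$ and the moments of $\pi$.*

*(b) Let $\nu,\hat\nu$ be finite signed measures with all absolute moments finite. If $\nu(T^ng)=\hat\nu(\hat T^n\hat g)$ for all $n\ge1$, then $\nu(p_\omega)=\hat\nu(\hat p_\omega)$ for all $\omega\ne0$.*

*Proof.* (a) Put $s=\|A^n\|^{k+1}$. We have $T^ng=g_n\circ A^n$, where $g_n$ is the convolution of $\mathcal N(0,Q)$ with a function bounded by $\|g\|_\infty$. So the derivatives of $T^ng$ of order $k+1$ are uniformly $O(s)$.

Write $T^ng=q_n+E_n$, where $q_n$ is the Taylor polynomial of degree $k$ at zero. Then $|\partial^\beta E_n(x)|\le Cs\|x\|^{k+1-|\beta|}$ for $|\beta|\le k$. Hence the Taylor coefficients of $SE_n$ at zero, up to order $k$, are $O(s)$. Taking Taylor polynomials in (5) shows that $G_{\le k}\circ A^n-Sq_n$ has coefficients $O(s)$. Apply $S^{-1}$ on $\mathcal P_k$ and add the bound on $E_n$.

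(b) Fix $\tau\in(0,1)$ and choose $k$ with $\rho^{k+1}<\tau$. By (5) and (6),

$$\nu(T^ng)=\sum_{|\omega|\ge\tau}\nu(T^np_\omega)+o(\tau^n).$$

Each term equals $\omega^n$ times a polynomial in $n$ whose value at zero is $\nu(p_\omega)$. Subtract the expansion for the second model. This gives a finite sum $\sum_{|\omega|\ge\tau}c_\omega(n)\omega^n=o(\tau^n)$ with polynomial coefficients. If some $c_\omega$ were nonzero, a suitable polynomial in the shift $n\mapsto n+1$ would reduce the sum to a nonzero multiple of $\omega^n$, which is not $o(\tau^n)$. So all $c_\omega$ vanish. Since $\tau$ is arbitrary, (b) follows. ∎

Taking $\nu,\hat\nu$ to be the laws of $x_{wv}$ and $\hat x_{wv}$, equality of the responses gives

$$\langle T_vp_\omega\rangle=\langle\hat T_v\hat p_\omega\rangle^\wedge\qquad\text{for all }v\text{ and all }\omega\ne0. \tag{7}$$

**Step 2: Interventions connect moments of different degrees.** We now add Assumption 3.3. Let $\lambda$ be an eigenvalue of $A$ of least modulus. Let $\ell\neq0$ satisfy $\ell A=\lambda\ell$, and put $z=\ell x$. By irreducibility,

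$$\operatorname{span}\{(\ell A_vx)^k:\ v\text{ a schedule}\}=\mathcal H_k. \tag{8}$$

**Lemma A.2.** *For $k\ge1$, no linear map $L:\mathcal H_k\to\mathcal H_{k-1}$ satisfies*

$$L(H\circ A_w)=(LH+\partial_{\mu_w}H)\circ A_w\qquad\text{for all }H,w. \tag{9}$$

*Proof.* Suppose $L$ exists. One step of rest gives $(Lz^k)\circ A=\lambda^kLz^k$. All eigenvalues on $\mathcal H_{k-1}$ have modulus at least $|\lambda|^{k-1}>|\lambda|^k$, so $Lz^k=0$.

Apply (9) to $z^k$ and the schedule $0^nw$. With $\xi_n=\ell A_wA^n$, it reads

$$L\big((\xi_nx)^k\big)=k\,(\ell\mu_w)\,(\xi_nx)^{k-1}.$$

If $\ell A_w\ne0$, then $\xi_n\ne0$ and $\xi_n\to0$. The left side is $O(\|\xi_n\|^k)$, while $(\xi_nx)^{k-1}$ has norm of exact order $\|\xi_n\|^{k-1}$. Therefore

$$\ell A_w\ne0\quad\Longrightarrow\quad\ell\mu_w=0. \tag{10}$$

Some pulse $a$ has $P_a\notin\{0,I\}$, since otherwise $z$ would span an invariant line in $\mathcal H_1$. For this pulse $b_a\ne0$, and the range of $A_a$ contains a vector $c\neq0$. The functional $H\mapsto\partial_{b_a}\partial_cH$ on $\mathcal H_2$ is nonzero. By (8), some $v$ has $(\ell A_vb_a)(\ell A_vc)\ne0$.

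Both $\ell A_v$ and $\ell A_{av}=\ell A_vA_a$ are then nonzero. By (10), $0=\ell\mu_{av}-\ell\mu_v=\ell A_vb_a$, a contradiction. ∎

**Lemma A.3.** *The subspaces of $\mathcal P$ invariant under all $T_a$ are exactly $0,\mathcal P_0,\mathcal P_1,\dots$ and $\mathcal P$.*

*Proof.* These subspaces are invariant by (4). Conversely, let an invariant $V$ contain a polynomial of degree exactly $k\ge1$. The degree-$k$ parts of the elements of $V\cap\mathcal P_k$ form a nonzero invariant subspace of $\mathcal H_k$, which is therefore all of $\mathcal H_k$.

Suppose $V$ has no element of degree exactly $k-1$. Then the degree-$(k-1)$ part of each $p\in V\cap\mathcal P_k$ is a well-defined linear function $LH$ of its degree-$k$ part $H$. Applying this to $T_wp$ and using (4) yields (9), which is impossible.

By descent, $V$ contains polynomials of every degree $j\le k$, with every possible leading form. Hence $V\supseteq\mathcal P_k$. ∎

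We record three consequences.

**(C1)** *The map $p\mapsto\langle p\rangle$ is injective on $\mathcal P$.* Its kernel is invariant and does not contain $1$. Applied to linear forms, this shows that the $\mu_w$ span $\mathbb R^D$.

**(C2)** *A bounded $f$ with $\langle f\rangle=0$ vanishes almost everywhere.* Lemma A.1(b) with $\hat\nu=0$, together with (C1), shows that all polynomials $p_\omega$ built from $f$ are zero. Since $A$ is invertible, all Taylor terms of $Sf$ vanish. So $Sf=0$ and $f=0$.

**(C3)** *If $g$ is non-constant, the polynomials $T_vp_\omega$ span $\mathcal P$.* The function $G$ is bounded, analytic and non-constant, so infinitely many $G_k$ are nonzero. The $p_\omega$ thus have unbounded degree, and Lemma A.3 applies.

**Step 3: Identification of the dynamics and targets.** In Steps 3 to 5 both models satisfy Assumption 3.3. Step 6 reduces the other case to this one.

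If $\hat g$ were a constant $c$, then $\langle g-c\rangle=0$, contradicting (C2). So (C3) applies to both models, and (7) shows that $\langle\mathcal P\rangle=\langle\hat{\mathcal P}\rangle^\wedge$. By (C1) there is a linear bijection $\iota:\mathcal P\to\hat{\mathcal P}$ with

$$\langle\iota p\rangle^\wedge=\langle p\rangle,\qquad \iota T_a=\hat T_a\iota,\qquad\iota1=1.$$

It preserves the chain of invariant subspaces. By Lemma A.3, $\iota\mathcal P_k=\hat{\mathcal P}_k$ for every $k$. In particular $\hat D=D$.

The linear forms are the $p\in\mathcal P_1$ with $\langle p\rangle(\varnothing)=0$. So $\iota(Mx)=\hat x$, coordinate by coordinate, for some invertible $M$. Taking expectations gives $\hat\mu_w=M\mu_w$, and so $M$ is real. The intertwining relation gives

$$M(A_ax+b_a)=\hat A_aMx+\hat b_a.$$

Since $P_a=A_aA^{-1}$, this is (2). Any matrix satisfying (2) maps $\mu_w$ to $\hat\mu_w$, which proves uniqueness.

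Finally, $\hat P_aM=MP_a$ forces $M_{ij}=0$ unless latent $i$ of the second model and latent $j$ of the first are targeted by the same pulses. As $M$ is invertible, it has the form $\Pi\Lambda$. This proves (i).

**Step 4: Identification of the noise and emission.** Replace $\hat x$ by $M^{-1}\hat x$. The models now share all $A_a$ and $b_a$, and $\iota$ is the identity on $\mathcal P_1$.

The map induced by $\iota$ on leading forms commutes with every $H\mapsto H\circ A_a$. By Schur's lemma it is a scalar $\gamma_k$ on $\mathcal H_k$. Write $\iota H=\gamma_kH+LH+\cdots$, with $LH\in\mathcal H_{k-1}$. The degree-$(k-1)$ part of $\iota T_wH=\hat T_w\iota H$ is

$$L(H\circ A_w)=\big(LH+(\gamma_k-\gamma_{k-1})\,\partial_{\mu_w}H\big)\circ A_w.$$

Lemma A.2 forces $\gamma_k=\gamma_{k-1}$. So all $\gamma_k$ equal one.

The polynomial $\iota S^{-1}z^k-\hat S^{-1}z^k$ therefore has degree less than $k$. By (5) it lies in the $\lambda^k$-eigenspace of $\hat T$. Every eigenvalue of $\hat T$ on $\mathcal P_{k-1}$ has larger modulus, so

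$$\iota S^{-1}z^k=\hat S^{-1}z^k\qquad\text{for all }k. \tag{11}$$

Let $\kappa(\xi)$ be the cumulant generating function of $\pi$, with $\xi$ a row vector. It is analytic near zero, and the cumulant generating function of the noise is $\kappa(\xi)-\kappa(\xi A)$. As formal power series in $\xi$, we have $S^{-1}e^{\xi x}=e^{\xi x-\kappa(\xi)}$. Hence $\langle S^{-1}e^{\xi x}\rangle(w)=e^{\Psi_w(\xi)}$, where $\Psi_w$ is the cumulant generating function of $x_w$ minus $\kappa$. From (1),

$$\Psi_a(\xi)=\xi b_a+\kappa(\xi P_aA)-\kappa(\xi A),\qquad \Psi_{av}(\xi)=\Psi_v(\xi)+\Psi_a(\xi A_v). \tag{12}$$

Equation (11) gives $\Psi_w(t\ell)=\hat\Psi_w(t\ell)$ for every $w$, as series in $t$. By (12), each homogeneous term of $\Psi_a-\hat\Psi_a$ vanishes at every $\ell A_v$. A form of degree $k$ in $\xi$ is a linear functional of $(\xi x)^k$, so (8) gives $\Psi_a=\hat\Psi_a$. By (12) again, $\Psi_w=\hat\Psi_w$ for all $w$. Writing $\delta=\hat\kappa-\kappa$, we conclude that

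$$\iota S^{-1}=\hat S^{-1},\qquad \delta(\xi P_aA)=\delta(\xi A)\quad\text{for all }a. \tag{13}$$

Let $h,\hat h$ be the tuning functions of any bounded statistic whose responses agree in the two models. Equation (7), applied to this statistic, says that $\iota$ matches its polynomials $p_\omega$ and $\hat p_\omega$. By (13), the analytic functions $Sh$ and $\hat S\hat h$ have the same Taylor terms. Thus

$$Sh=\hat S\hat h. \tag{14}$$

If every latent is targeted, then $P_1\cdots P_m=0$, and iterating (13) gives $\delta=0$. So the stationary laws and the noise laws agree. Then $S=\hat S$, and (14) gives $h=\hat h$ almost everywhere. Applying this to $\varphi$, and to the indicators of rational boxes in $\mathbb R^N$, proves (ii).

**Step 5: Untargeted latents.** Let both noises be Gaussian. Write $\Sigma_w$ for the covariance of $x_w$, and put $\Sigma=\Sigma_\varnothing$ and $\Delta=\hat\Sigma-\Sigma$. The identity $\Psi_w=\hat\Psi_w$ gives $\hat\Sigma_w=\Sigma_w+\Delta$. Equation (13) gives $P_aA\Delta A^\top P_a=A\Delta A^\top$, and hence $P_aA\Delta=A\Delta$. Thus $Ad$ is supported on untargeted latents for every $d$ in the range of $\Delta$.

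Let $\psi$ be any bounded statistic, with tuning functions $h,\hat h$. Convolve (14) with $\mathcal N(0,\Sigma_w)$ and cancel $\mathcal N(0,\Sigma)$. This gives

$$h_w:=h*\mathcal N(0,\Sigma_w)=\hat h*\mathcal N(0,\hat\Sigma_w).$$

Let $\nu$ be the law of $x_w$ weighted by $h$. For $n\ge1$, the number $\nu(T_vT^ng)$ is the expected product of $\psi$ observed after $w$ and $\varphi$ observed after $wv0^n$. It is the same in both models. Lemma A.1(b), applied to $\nu T_v$, and (C3) give $\nu(p)=\hat\nu(\iota p)$ for all $p\in\mathcal P$.

Taking $p\in\mathcal P_1$ shows that $\operatorname{Cov}(x_w,h(x_w))$ is the same in both models. Differentiating the Gaussian density expresses this covariance as $\Sigma_w\nabla h_w(\mu_w)$. Therefore $\Delta\nabla h_w(\mu_w)=0$ for all $w$.

Fix $d$ in the range of $\Delta$. The bounded function $f=\big(\partial_d(h*\mathcal N(0,Q))\big)\circ A$ satisfies $\langle f\rangle(w)=\partial_dh_{w0}(\mu_{w0})=0$. By (C2), $f=0$. Injectivity of Gaussian convolution then shows that $h$ is invariant under translations along $d$, up to null sets. This holds for the indicators of all rational boxes, so a nonzero $d$ would be a hidden direction. If there is none, then $\Delta=0$, and (3) follows from (14).

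Conversely, let $d$ be hidden. Keep $A,B,F$ and set

$$\hat Q=Q+s\,(dd^\top-Add^\top A^\top)$$

for small $s>0$. This matrix is positive definite, and it differs from $Q$ because $A$ is stable. Since $A_ad=Ad$ for all $a$, induction gives $\hat\Sigma_w=\Sigma_w+s\,dd^\top$. The means of the two processes agree, and their covariances across times differ by matrices $sA_vdd^\top$. Their projections orthogonal to $d$ therefore have the same law. The emission depends only on that projection, which proves (iii).

**Step 6: Arbitrary competitors.** Let the first model be generic and $\hat D\le D$. We show that the second model is generic. Proposition 3.4(a) then completes the proof.

Let $\hat V$ be the span of the $\hat T_v\hat p_\omega$. By (7), and by (C1) and (C3) for the first model, there is a linear surjection $\hat V\to\mathcal P$ intertwining $\hat T_a$ with $T_a$. So for some $k$, the space $\mathcal H_1=\mathcal P_1/\mathcal P_0$ is a quotient of an invariant subspace of $\hat{\mathcal P}_k$.

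Comparing eigenvalues of rest gives $\lambda_j=\hat\lambda^{\beta_j}$ with $\beta_j\in\mathbb Z_{\ge0}^{\hat D}$. The $\lambda_j$ are multiplicatively independent, so the $\beta_j$ are linearly independent. It follows that $\hat D=D$, and that every $\hat\lambda_i$ occurs in some product and is nonzero. The $\hat\lambda_i$ generate a group of rank $D$, so they too are multiplicatively independent.

Write $A_w$ and $\hat A_w$ in the eigenbases of $A$ and $\hat A$. We claim that some $w$ makes all entries of $A_w$ nonzero and makes the support of $\hat A_w$ a transitive relation. Start with a schedule $w_0$ for which $A_{w_0}$ has no zero entry. Boolean matrices form a finite semigroup, so some Boolean power $q\ge1$ of the support of $\hat A_{w_0}$ is idempotent, and hence transitive. Consider

$$w=w_0\,0^{n_1}w_0\cdots0^{n_{q-1}}w_0.$$

Each entry of $A_w$ or $\hat A_w$ is a polynomial in the variables $\hat\lambda_i^{n_s}$, with one distinct monomial for each path of length $q$ in the corresponding support. Distinct monomials are distinct characters of $(n_1,\dots,n_{q-1})$, and so they are linearly independent functions. Hence the product of all the nonzero entry polynomials is nonzero for some choice of the $n_s$. This choice proves the claim.

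Suppose the support of $\hat A_w$ is not strongly connected. Then there is a nonempty proper index set $J$ with $(\hat A_w)_{ij}=0$ for $i\in J$, $j\notin J$. Composition with $\hat A_w$ cannot lower the degree of a monomial in the eigencoordinates indexed by $J$. So $\hat{\mathcal P}_k$ has a filtration, invariant under $\hat T$ and $\hat T_w$, whose quotients are spanned by monomials with fixed degrees $k_1$ in $J$ and $k_2$ outside $J$.

The space $\mathcal H_1$ is irreducible under $T$ and $T_w$, because $A$ has distinct eigenvalues and $A_w$ has no zero entry. By the Jordan–Hölder theorem, it is a subquotient of one of these quotients. Since $\hat\lambda^\beta$ determines $\beta$, all $\beta_j$ have the same degrees $(k_1,k_2)\neq(0,0)$. They then lie in the hyperplane

$$k_2\sum_{i\in J}\beta^{(i)}=k_1\sum_{i\notin J}\beta^{(i)},$$

where $\beta^{(i)}$ is the $i$th entry. This contradicts their linear independence.

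The support of $\hat A_w$ is thus strongly connected and transitive. Since $D\ge2$, it is full, and the second model is generic. ∎

## B. Proof of Proposition 3.4

Put $z_j=\ell_jx$, and let $U\ne0$ be an invariant subspace of $\mathcal H_k$.

**Generic case.** The monomials $z^\alpha$ have distinct eigenvalues under composition with $A$, so $U$ is spanned by monomials. Let $z^\alpha\in U$. The coefficient of $z_1^k$ in $z^\alpha\circ A_w$ is $\prod_i(\ell_iA_wr_1)^{\alpha_i}\ne0$, so $z_1^k\in U$. Every monomial of degree $k$ appears in $z_1^k\circ A_w$. Hence $U=\mathcal H_k$.

For the almost-everywhere statement, write a nonzero $\alpha\in\mathbb Z^D$ as $\alpha^+-\alpha^-$. The product of $\lambda^{\alpha^+}-\lambda^{\alpha^-}$ over all orderings of the eigenvalues is a polynomial in $A$. It is nonzero at a suitable diagonal matrix. So the eigenvalues are nonzero and multiplicatively independent outside a countable union of null sets.

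Let $P=P_a\notin\{0,I\}$. By symmetry in the eigenvalues,

$$\prod_{i,j}\operatorname{tr}\big[\operatorname{adj}(\lambda_iI-A)\,P\,\operatorname{adj}(\lambda_jI-A)\,P\big]$$

is a polynomial in $A$. For simple eigenvalues, its factors are nonzero multiples of $(\ell_iPr_j)(\ell_jPr_i)$. Since $P$ is not scalar, each entry of $W^{-1}PW$ is a nonzero rational function of $W$. Some eigenbasis $W$ therefore makes all factors nonzero. So for almost every $A$, all numbers $\ell_iA_ar_j=\lambda_j\ell_iPr_j$ are nonzero. This proves (a).

**Single-target case.** Say the pulse targets the first latent, so $P=I-e_1e_1^\top$. We first show that a Zariski-closed cone $Z\subseteq\mathbb C^D$ that contains a nonzero point and is invariant under $A$ and $PA$ equals $\mathbb C^D$.

The decreasing closed sets $A^nZ$ stabilize, so $AZ=Z$ and $PZ\subseteq Z$. Thus $A$ permutes the irreducible components of $Z$ of maximal dimension $d\ge1$. Let $Y$ be one of them, and let $Y'$ be the closure of $PY$.

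If $\dim Y'=d$, then $Y'$ is such a component and is fixed by some $A^n$ with $n\geq1$. Its span contains an eigenvector of $A^n$ with first entry zero. As $A^n$ has distinct eigenvalues, this is an eigenvector of $A$, contrary to the hypothesis.

So $\dim Y'<d$. The irreducible set $Y'+\mathbb Ce_1$ contains $Y$ and has dimension at most $d$, so it equals $Y$. The union of the maximal components is therefore invariant under translation along $e_1$, and hence along every $A^ne_1$. These vectors span $\mathbb C^D$, because the eigenvalues are distinct and $\ell_je_1\neq0$. Thus $Z=\mathbb C^D$. The same argument applies to cones of row vectors.

The common zero set of $U$ is a proper invariant cone, so it is $\{0\}$. In the group generated by the eigenvalues, taken modulo roots of unity, the $\lambda_j$ are distinct points of a lattice. Let $\lambda_j$ be a vertex of their convex hull. Then $\lambda_j^k$ is a simple eigenvalue on $\mathcal H_k$, with spectral projection $H\mapsto H(r_j)z_j^k$. Some $H\in U$ has $H(r_j)\ne0$, so $z_j^k\in U$.

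The set $\{\xi:(\xi x)^k\in U\}$ is now a closed invariant cone with a nonzero point, so it contains every $\xi$. Powers of linear forms span $\mathcal H_k$, which proves (b). ∎

## C. Proof of Theorem 3.8

**Step 1: Consistency.** The size of $\mathcal W_K$ is polylogarithmic in $K$. By Hoeffding's inequality, the Borel–Cantelli lemma, and the definition of the estimator, there is a constant $c$ such that, almost surely for large $K$,

$$\max_{w\in\mathcal W_K}|R_K(w)-R(w)|\le\sigma_K:=K^{-1/2}(\log K)^c. \tag{15}$$

Here $R_K$ denotes the fitted responses. Work on this event and fix $\eta\in(0,1/2)$. It suffices to show that every subsequence has a further subsequence along which $K^{1/2-\eta}\operatorname{err}_K\to0$.

Pass to a subsequence on which $\theta_K$ converges, the fitted targets are constant, and $g_K$ converges weak-$*$ in $L^\infty$. For each $w$, the Gaussian densities of the fitted states converge in $L^1$. So the limit, viewed as an iSSM with a Bernoulli emission, has responses $R$.

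Apply Theorem 3.5(i) to this limit, and change the coordinates of all fitted models by the resulting fixed matrix. We may then assume that $A_K\to A$, $b_{a,K}\to b_a$, and $P_{a,K}=P_a$. The eigenvalues are simple, so the fitted eigenvalues and eigenvectors can be labeled to converge to the true ones.

**Step 2: Exposing each mode.** Fix $j$. We claim that some schedule $v$ has

$$\chi_j:=\partial_{r_j}(ST_vg)(0)\ne0.$$

The functional $f\mapsto\partial_{r_j}(Sf)(0)$ is integration against a complex measure $\nu$ with all moments finite. Suppose $\nu(T_vg)=0$ for all $v$, including those ending in $0^n$. Apply Lemma A.1(b) to the real and imaginary parts of $\nu T_v$, and use (C3). Then $\nu$ annihilates $\mathcal P$. But $\nu(\ell_jx)=1$, which proves the claim.

Fix such a $v$, and define $\chi_{j,K}$ in the same way for the fitted model. For fixed $w$ and $k\ge1$, applying (6) to $T_vg$ gives

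$$R(w0^nv)=\sum_{|\alpha|\le k}c_\alpha(w)(\lambda^\alpha)^n+O(\rho^{n(k+1)}),\qquad c_{e_j}(w)=\chi_j\,\ell_j\mu_w. \tag{16}$$

The fitted models have the corresponding expansion. Its remainder is uniform in $K$, because $0\le g_K\le1$, $\Theta$ is compact, and $\|A_K^n\|\le C\rho^n$ for large $K$.

**Step 3: Isolating the mode.** Set

$$n_K=\left\lceil\frac{\log K}{2(k+1)\log(1/\rho)}\right\rceil.$$

Choose $k$ so large that $n_K\le\frac12\log K+1$ and $|\lambda_j|^{-n_K}=O(K^{\eta/2})$. For $n\ge n_K$, the remainder in (16) is $O(K^{-1/2})$.

As in Prony's method, we remove the unwanted exponentials with the filter

$$q_K(t)=\prod_{|\alpha|\le k,\ \alpha\ne e_j}(t-\lambda^\alpha)(t-\lambda_K^\alpha).$$

Its degree is fixed and its coefficients are bounded. By multiplicative independence, $q_K(\lambda_j)$ and $q_K(\lambda_{j,K})$ have a common nonzero limit. Apply $q_K$, as a polynomial in the shift of $n$, to the difference of the two expansions. All schedules involved lie in $\mathcal W_K$ for large $K$. So (15) gives, for $n=n_K$ and $n=n_K+1$,

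$$q_K(\lambda_j)\,\chi_j\ell_j\mu_w\,\lambda_j^n-q_K(\lambda_{j,K})\,\chi_{j,K}\ell_{j,K}\mu_{w,K}\,\lambda_{j,K}^n=O(\sigma_K). \tag{17}$$

By (C1) we can choose $w$ with $\ell_j\mu_w\ne0$. Subtracting $\lambda_{j,K}$ times the first equation from the second gives $\lambda_{j,K}-\lambda_j=O(\sigma_KK^{\eta/2})$.

Put $\tau_K=\sigma_KK^{\eta/2}\log K$, which is $o(K^{-1/2+\eta})$. Then $(\lambda_{j,K}/\lambda_j)^{n_K}$ and $q_K(\lambda_{j,K})/q_K(\lambda_j)$ both equal $1+O(\tau_K)$. Returning to (17), every fixed $w$ satisfies

$$\chi_{j,K}\,\ell_{j,K}\mu_{w,K}=\chi_j\,\ell_j\mu_w+O(\tau_K). \tag{18}$$

In particular $\chi_{j,K}\to\chi_j$.

**Step 4: Recovering the parameters.** Define $M_K$ by $\chi_{j,K}\ell_{j,K}M_K=\chi_j\ell_j$ for all $j$. Then $M_K\to I$, and (18) gives

$$\mu_{w,K}=M_K\mu_w+O(\tau_K)\qquad\text{for each fixed }w.$$

The means are real, so we may replace $M_K$ by its real part. Choose $w_1,\dots,w_D$ whose means form a basis. Using the schedules $a$, $w_i$ and $w_ia$, together with $\mu_{wa}=A_a\mu_w+b_a$, we obtain

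$$b_{a,K}=M_Kb_a+O(\tau_K),\qquad P_aA_KM_K=M_KP_aA+O(\tau_K)$$

for $a=0,\dots,m$. The case $a=0$ and the invertibility of $A$ then give $P_aM_K-M_KP_a=O(\tau_K)$.

The entries of $M_K$ between different blocks are therefore $O(\tau_K)$. Set them to zero. The resulting matrix tends to $I$, commutes with every $P_a$, and satisfies the same bounds. Hence $\operatorname{err}_K=O(\tau_K)=o(K^{-1/2+\eta})$. ∎
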